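\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\T{\mathbb{T}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\d{\,\mathrm{d}}

\title{Convergence of the SPIKE Method to Entropy Solutions\\ of Convex Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stable Physics-Informed Kernel Evolution (SPIKE) method of Su, Zhang and Zhao moves a linear spline with free knots by Tikhonov-regularized minimization of the strong-form residual. Whether it computes the entropy solution after shocks have formed was left open. We prove that it does for Burgers' equation, with any number $N$ of kernels and any number of shocks, provided that redundant kernels are removed as they arise and that the penalty on the knot velocities is suitably small. The same holds for every uniformly convex flux when the kernels represent the characteristic speed. For smooth data and amplitude penalty $\lambda$, the $L^1$ error is $O(N^{-2}+\min\{\lambda^{1/6},N^{4/3}\lambda^{1/3}|\log\lambda|\})$. The exponents $2$ and $1/3$ are optimal. The proof rests on a discrete maximum principle that the amplitude penalty imposes on the time derivatives of the slopes.
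\end{abstract}

\section{Introduction}

We study the approximation of the scalar conservation law
\begin{equation}\label{cl}
\partial_tu+\partial_xf(u)=0\quad\text{on }\T\times\R_+,\qquad u(\cdot,0)=u_0,
\end{equation}
where $\T=\R/\Z$ and the flux $f$ is uniformly convex. Smooth solutions break down in finite time, and weak solutions are not unique. The Rankine--Hugoniot relation fixes the speed of a jump, but it allows upward as well as downward jumps. The \emph{entropy solution} is singled out by Oleinik's upper bound on $\partial_xu$ \cite{Evans}. A convergence proof must therefore explain both why shocks move correctly and why expansion shocks do not appear.

For classical schemes this is well understood. Nessyahu and Tadmor \cite{NT} showed that a one-sided Lipschitz bound, together with a small defect in the flux, yields a convergence rate. Lucier \cite{Lucier} obtained the $L^1$ rate $N^{-2}$ with $O(N)$ nodes moving along characteristics. Farjoun and Seibold \cite{FS} designed a conservative particle method that interpolates $f'(u)$ linearly and merges colliding particles. In these methods the characteristics and the treatment of shocks are built in by hand.

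\subsection{Residual Minimization Approaches}

Physics-informed neural networks \cite{PINN} minimize the strong-form residual over space-time. This can fail at a shock: Esteve-Yag\"ue, Tsai and Osher \cite{ETO} give a stationary problem whose minimizing sequences all converge to a function that is not a weak solution. Error bounds are available when the loss is rebuilt from entropy inequalities \cite{wPINN}, and Cao, Li and Li \cite{CLL} prove the rate $h^{1/2}$ for global minimizers of such a loss and piecewise smooth solutions with shocks.

Dynamic methods instead minimize the residual at each instant over the parameter velocities. They include the moving finite elements of Miller and Miller \cite{MM}, which use linear splines with penalized node motion, and their neural network analogues \cite{NG,EDNN}. The error theory for their Tikhonov regularization \cite{FLLN} bounds the error by the Hilbert norm of the residual, which is not small at a shock.

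SPIKE \cite{SZZ} is a dynamic method that penalizes the velocities of the amplitudes and of the positions of $N$ kernels, with weights $\lambda_a$ and $\lambda_x$. For a two-kernel zigzag solution of Burgers' equation, Su, Zhang and Zhao bound the parameters for all time and observe numerically that the error vanishes with the regularization. They derive the Rankine--Hugoniot speed formally. They leave open whether entropy conditions hold in general, and how the error depends on $N$ and on the regularization. A revised version of \cite{SZZ} adds amplitude bounds for scalar laws and quantifies the knot motion in smooth regions; its shock analysis remains formal.

\subsection{Our Contribution}

We answer both questions for convex scalar laws, under the conventions listed below. Write $\lambda=\lambda_a$. If $L\ge1$ bounds the initial spline and its slopes, Theorem~\ref{main} shows that for $T\ge1$ the approximation $q$ satisfies
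\[
\sup_{t\le T}\|q-u\|_{L^1}\le\|q(\cdot,0)-u_0\|_{L^1}
+CL^2T\min\big\{\lambda^{1/6},\,N^{4/3}\lambda^{1/3}(1+|\log\lambda|)\big\}.
\]
Nothing is assumed about the number of shocks or their interactions. To our knowledge, this is the first convergence theorem beyond shock formation for a method of this kind. The main points are:
\begin{itemize}
\item \textbf{Entropy Selection}: The amplitude penalty acts as a discrete Laplacian on the time derivatives of the slopes. For $\lambda_x=0$ no slope ever increases, which gives Oleinik's bound.
\item \textbf{Convergence Rates}: The bound $\lambda^{1/6}$ is uniform in $N$. For small $\lambda$, smooth data are resolved to order $N^{-2}$ through shocks, and all bounded data are covered.
\item \textbf{Sharpness}: For the zigzag with $\lambda_x=\lambda_a$, the error is of order $\lambda^{1/3}$ up to a logarithm. Initial slopes of size $O(\lambda^{-1/2})$ can produce an expansion shock in the limit.
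\end{itemize}

There are three conventions. First, \cite{SZZ} assumes strictly ordered knots. When knots meet we add their kernels, and when an amplitude vanishes we delete its kernel; neither step changes $q$. Second, the position weight may be zero, any sufficiently small constant, or equal to $\lambda_a$ and tapered for amplitudes below a threshold that vanishes with $\lambda_a$. We do not prove convergence for general $N$ with an untapered weight $\lambda_x=\lambda_a$, or with knots that cross. Third, for nonquadratic fluxes the spline represents $f'(q)$, as in \cite{FS}.

Section~\ref{sec:method} defines the evolution and proves global existence. Section~\ref{sec:structure} reduces its optimality conditions to a tridiagonal system. Section~\ref{sec:conv} states and proves the convergence theorem, and Section~\ref{sec:zigzag} treats the zigzag. Section~\ref{sec:concl} lists open problems.

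\section{SPIKE Method}\label{sec:method}

Throughout, $f$ is smooth with $0<\alpha\le f''\le\beta$ on $\R$, and $g=(f')^{-1}$. Constants $C$ depend only on $\alpha$ and $\beta$. We fix $0<\lambda\le1$ and put $\ell=\lambda^{1/3}$.

\subsection{Parametric Representation and Evolution}

With the kernel $\varphi(x)=\frac12\{x\}^2-\frac12\{x\}+\frac1{12}$ of \cite{SZZ}, set
\[
v(x)=\sum_{j=1}^na_j\varphi(x-x_j)+b,\qquad \sum_{j=1}^na_j=0,\qquad q=g(v),\qquad n\le N.
\]
Then $v$ is a periodic linear spline whose slope jumps by $-a_j$ at $x_j$. We call the parameters \emph{reduced} if the knots are distinct and no amplitude is zero. Every nonconstant linear spline has reduced parameters, unique up to numbering. A constant spline has no knots and stays constant.

At reduced parameters, the velocity $(\dot a,\dot x,\dot b)$ minimizes
\begin{equation}\label{obj}
\int_\T f''(q)\,|\partial_tq+\partial_xf(q)|^2\d x+\lambda\sum_j\dot a_j^2+\sum_j\chi(a_j)\,\dot x_j^2
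\quad\text{subject to }\sum_j\dot a_j=0.
\end{equation}
The position weight $\chi\ge0$ is a Lipschitz function. For $f(u)=u^2/2$ and $\chi\equiv\lambda_x$ we have $q=v$, and \eqref{obj} is the evolution of \cite{SZZ}. (The penalty on $\dot b$ used there has no effect.)

\subsection{Spline Structure}

Number the knots cyclically in increasing order. The cell $I_j=(x_j,x_{j+1})$ has length $\delta_j$, and $v$ has slope $m_j$ on it, so that $a_j=m_{j-1}-m_j$. Write $[z]_j$ for the jump of $z$ at $x_j$, and put
\[
p_j=\dot m_j,\qquad \nu_j=\chi(a_j)/a_j^2,\qquad \omega=g'(v)\in[1/\beta,1/\alpha],\qquad r=\partial_tv+v\,\partial_xv .
\]
The residual is $\partial_tq+\partial_xf(q)=\omega r$, and the integral in \eqref{obj} is $\int\omega r^2$.

The function $\partial_tv$ is affine on each cell, with $[\partial_tv]_j=a_j\dot x_j$ and $[\partial_x\partial_tv]_j=-\dot a_j$. So the map from velocities to $\partial_tv$ is injective. By counting dimensions, its range is the space $\mathcal V$ of all cellwise affine functions, continuous or not. This fact is familiar from moving finite elements \cite{WB}. Hence \eqref{obj} has a unique minimizer, characterized by
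\begin{equation}\label{gal}
\int_\T\omega rz\d x-\lambda\sum_j\dot a_j[\partial_xz]_j+\sum_jw_j[z]_j=0\quad(z\in\mathcal V),
\qquad w_j:=\nu_ja_j\dot x_j .
\end{equation}
It is a locally Lipschitz function of the reduced parameters.

\subsection{Conservation and Global Existence}

\begin{proposition}\label{exist}
Along a solution of \eqref{obj}, the quantities
\begin{equation}\label{cons}
\int_\T q\d x\qquad\text{and}\qquad \int_\T f(q)\d x+\frac\lambda2\sum_ja_j^2
\end{equation}
are constant. If the maximal time $t_1$ of existence in reduced parameters is finite, then the slopes $m_j$ are Lipschitz up to $t_1$, and $v(\cdot,t)$ converges uniformly to a spline with fewer knots.
\end{proposition}

\begin{proof}
Taking $z=1$ and $z=v=f'(q)$ in \eqref{gal} gives the two conservation laws. Since $f$ is bounded below, $a$ is bounded, and hence so are $\partial_xv$ and $v$. Comparison with the zero velocity gives
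\[
\int\omega r^2+\lambda|\dot a|^2\le\int\omega(v\,\partial_xv)^2,
\]
so $\|\partial_tv\|_{L^2}$ and $\dot a$ are bounded. The first bound controls $p_j$ on the longest cell, and $\dot a_j=p_{j-1}-p_j$ controls the others. Thus the slopes are Lipschitz and $v(\cdot,t)$ has a uniform limit. A maximal solution leaves every compact set of reduced parameters. Along some sequence of times tending to $t_1$, the parameters therefore converge to a point with a zero amplitude or two equal knots.
\end{proof}

At $t_1$ we \emph{restart} from the reduced parameters of the limit. There are fewer than $N$ restarts, so this defines a continuous function $v$ on $\T\times[0,\infty)$, which we call the SPIKE solution. For $\chi=0$ some such rule is unavoidable, because the minimizer of \eqref{obj} is not unique at nonreduced parameters.

Each cell after a restart contains the limit, of positive length, of some earlier cell, and it has the limiting slope of that cell. We let it inherit the label of that cell. In this way all slopes are given by at most $N$ \emph{labelled slopes}, each a locally Lipschitz function on an interval $[0,T_k)$.

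\begin{remark}[Why Kernels Are Merged]
If kernels of amplitudes $A$ and $-A$ pass through each other on a background of slope $m$, the slope between them changes from $m-A$ to $m+A$. A crossing can thus destroy Oleinik's bound.
\end{remark}

\section{Tridiagonal Structure}\label{sec:structure}

In this section the time is fixed.

\subsection{Optimality Conditions}

Define
\[
\Omega_j=\int_{I_j}\omega\d x,\qquad \xi_j=\frac1{\Omega_j}\int_{I_j}x\,\omega\d x,\qquad
W_j=\int_{I_j}(x-\xi_j)^2\omega\d x\in\Big[\frac{\delta_j^3}{12\beta},\frac{\delta_j^3}{12\alpha}\Big].
\]
For $x\in I_j$ let
\[
\vartheta_j(x)=\frac1{\Omega_j}\int_{x_j}^x\omega\d y\in[0,1],\qquad \psi_j(x)=\int_{x_j}^x(\xi_j-y)\,\omega\d y .
\]
The function $\psi_j$ vanishes at both ends of $I_j$, satisfies $0\le\psi_j\le C\delta_j^2$, and has integral $W_j$. Let $\rho_j=p_j+m_j^2$ be the slope of $r$ on $I_j$, and let $(\Delta p)_j=p_{j+1}-2p_j+p_{j-1}$ with cyclic indices.

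\begin{proposition}\label{opt}
The minimizer of \eqref{obj} satisfies
\begin{gather}
W_j\rho_j-\lambda(\Delta p)_j=S_j:=(\xi_j-x_j)w_j+(x_{j+1}-\xi_j)w_{j+1},\label{cell}\\
a_j\dot x_j-\Big(\frac{w_{j+1}-w_j}{\Omega_j}-\frac{w_j-w_{j-1}}{\Omega_{j-1}}\Big)
=a_jv(x_j)-\rho_j(\xi_j-x_j)-\rho_{j-1}(x_j-\xi_{j-1}).\label{knot}
\end{gather}
Moreover $\partial_tq+\partial_xf(q)=\partial_xw$, where the continuous flux defect $w$ is
\begin{equation}\label{defect}
w=(1-\vartheta_j)w_j+\vartheta_jw_{j+1}-\rho_j\psi_j\quad\text{on }I_j .
\end{equation}
\end{proposition}

\begin{proof}
The choice $z=\mathbf 1_{I_j}$ in \eqref{gal} gives $\int_{I_j}\omega r=w_{j+1}-w_j$. Hence
\[
r=(w_{j+1}-w_j)/\Omega_j+\rho_j(x-\xi_j)\quad\text{on }I_j .
\]
Integrating $\omega r$ gives \eqref{defect}, and the identity $[r]_j=a_j\dot x_j-a_jv(x_j)$ gives \eqref{knot}. The choice $z=(x-\xi_j)\mathbf 1_{I_j}$ gives \eqref{cell}, because $\dot a_j-\dot a_{j+1}=(\Delta p)_j$.
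\end{proof}

A conservative form of the evolution is also noted in the revised version of \cite{SZZ}. The new feature of \eqref{cell} is the sign pattern of its matrix.

\subsection{Maximum Principle for the Slopes}

Let $G=(\operatorname{diag}(W_j)-\lambda\Delta)^{-1}$, a symmetric positive definite matrix. For use in Section~\ref{sec:const}, this subsection also allows cells of length zero, with $W_j=0$ and arbitrary $m_j$.

\begin{lemma}\label{green}
We have
\[
0\le G_{jk}\le G_{kk},\qquad \sum_jW_jG_{jk}=1,\qquad 0\le1-W_kG_{kk}\le2\lambda G_{kk}.
\]
If $\lambda N\le1$, then also $G_{kk}\le CN/\lambda$ and $\sum_kG_{jk}\delta_k\le CN^{4/3}\ell^{-2}$.
\end{lemma}

\begin{proof}
By continuity we may assume that all $W_j>0$. The column $y_j=G_{jk}$ solves
\[
W_jy_j-\lambda(\Delta y)_j=\mathbf 1_{j=k}.
\]
This excludes a negative minimum, and a positive maximum at $j\ne k$. Summing the equations gives $\sum W_jy_j=1$. The $k$th equation gives $1-W_ky_k\le2\lambda y_k$.

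Now let $\lambda N\le1$ and $y_*=\min y$. Since $\sum\delta_j^3\ge N^{-2}$, we have $y_*\le CN^2\le CN/\lambda$. Multiplying the equations by $y_j$ and summing gives
\[
y_k\ge\lambda\sum_j(y_{j+1}-y_j)^2\ge\lambda(y_k-y_*)^2/N,
\]
so $y_k\le2y_*+N/\lambda$. Finally, $\delta_k\le d+\delta_k^3/d^2$ for any $d>0$, whence $\sum_kG_{jk}\delta_k\le C(dN^2/\lambda+d^{-2})$. Take $d=\ell N^{-2/3}$.
\end{proof}

Split $p=p^0+p^1$ and $w=w^0+w^1$, where
\[
p_j^0=-\sum_kG_{jk}W_km_k^2,\qquad w^0=-(p_j^0+m_j^2)\psi_j\ \text{ on }I_j .
\]
By \eqref{cell}, $p^1=GS$. If $\chi=0$, then $p^1=0$ and $w^1=0$. Put
\[
\gamma_k=G_{kk}W_km_k^2,\qquad \Gamma=\sum_k\gamma_k,\qquad e_k=\min\{W_km_k^2,\,2\lambda\gamma_k\}.
\]

\begin{proposition}\label{maxp}
We have $0\le\gamma_j\le-p_j^0\le\Gamma$ and $e_j\le C\ell\,\delta_j^2m_j^2$. Moreover,
\[
\|w^0\|_{L^1}\le2\sum_ke_k,\qquad w^0\ge-C\ell\,\delta_jm_j^2\quad\text{on }I_j .
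\]
\end{proposition}

\begin{proof}
The first claim follows from $0\le G_{jk}\le G_{kk}$. Since $\gamma_j\le m_j^2$, we have $e_j\le Cm_j^2\min\{\delta_j^3,\ell^3\}\le C\ell\delta_j^2m_j^2$. Next,
\[
W_j(p_j^0+m_j^2)=(1-W_jG_{jj})W_jm_j^2-\sum_{k\ne j}W_jG_{jk}W_km_k^2 .
\]
By Lemma~\ref{green}, the first term on the right lies in $[0,e_j]$. The subtracted term is nonnegative, and its sum over $j$ equals that of the first term. This gives the $L^1$ bound. It also gives $-w^0\le e_j\psi_j/W_j\le Ce_j/\delta_j$ on $I_j$.
\end{proof}

\begin{remark}[The Case $\chi=0$]
Without a position penalty, the velocity comes from one scalar cyclic tridiagonal system, and $\dot m_j\le0$ for all $j$. The defect $w$ vanishes at the knots, so the conservation law holds exactly in integral form between any two knots. This is an exact version of the Rankine--Hugoniot calculation of \cite{SZZ}.
\end{remark}

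\subsection{Effect of the Position Penalty}

The position penalty can make slopes increase, at a rate of at most
\[
\zeta:=\max_j(p_j^1)_+ .
\]
The largest slope $A=\max_j|m_j|$ becomes very large at a shock. The point of the next lemma is that $A$ enters the bound on $\zeta$ with an additional small factor.

\begin{lemma}\label{pert}
Suppose that $\lambda N\le1$, $|v|\le3L$ and $\chi(a)\le\mu\min\{1,a^2\}$. Put $\kappa=N^{4/3}\mu$. If $\kappa/\ell$ is small enough, depending only on $\alpha$ and $\beta$, then
\begin{align}
\|w^1\|_{L^\infty}+\ell^2\max_j|p_j^1|&\le C\kappa\,(L+\ell\Gamma+LA),\label{pert1}\\
\ell^2\zeta&\le C\kappa\,(L+\ell\Gamma+\kappa\ell^{-1}LA).\label{pert2}
\end{align}
\end{lemma}

\begin{proof}
Let $K=N^{4/3}$, $w^\pm=\max_j(\pm w_j)_+$ and $w^*=w^++w^-$. Since $-\delta_jw^-\le S_j\le\delta_jw^+$, Lemma~\ref{green} gives
\begin{equation}\label{p1}
-CKw^-\le\ell^2p_j^1\le CKw^+,\qquad P:=\max_j|p_j|\le\Gamma+CK\ell^{-2}w^* .
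\end{equation}
If $\delta_j\le\ell$, then $-\ell P\le\delta_j\rho_j\le\ell P+6LA$, because $\delta_j|m_j|\le6L$. If $\delta_j>\ell$, then \eqref{cell} gives $\delta_j|\rho_j|\le C(\ell P+w^*/\ell)$.

Evaluate \eqref{knot} where $w_j$ is largest and where it is smallest. The bracket is nonpositive in the first case and nonnegative in the second. Multiplying by $\nu_j$, and using $\nu_j\le\mu$ and $\nu_j|a_j|\le\mu$, we obtain
\[
w^+\le C\mu\,(L+\ell\Gamma+Kw^*/\ell),\qquad w^-\le C\mu\,(L+\ell\Gamma+Kw^*/\ell+LA).
\]
Add these inequalities and absorb the term $C\kappa w^*/\ell$. This gives $w^*\le C\mu(L+\ell\Gamma+LA)$. Inserting this in the bound for $w^+$ and using \eqref{p1} proves \eqref{pert2}. The bound on $p^1$ in \eqref{pert1} also follows from \eqref{p1}.

By \eqref{defect}, $|w^1|\le w^*+C\delta_j^2|p_j^1|$ on $I_j$. The last term is at most $C(\ell^2\max_k|p_k^1|+w^*)$. This is clear if $\delta_j\le\ell$, and otherwise it follows from $W_jp_j^1=\lambda(\Delta p^1)_j+S_j$.
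\end{proof}

\section{Convergence for Convex Conservation Laws}\label{sec:conv}

\begin{theorem}\label{main}
There are $C,c_0>0$, depending only on $\alpha$ and $\beta$, with the following property. Let $N\ge2$, $0<\lambda\le1$ and $L,T\ge1$. Let $v(\cdot,0)$ be a linear spline with at most $N$ knots such that
\begin{equation}\label{data}
|v(\cdot,0)|\le L,\qquad -2NL\le\partial_xv(\cdot,0)\le L .
\end{equation}
Suppose that one of the following holds:
\begin{itemize}
\item[(A)] $\chi\equiv\lambda_x$ with $0\le\lambda_x\le\lambda_*$, for a certain $\lambda_*=\lambda_*(f,\lambda,N,L,T)>0$;
\item[(B)] $\lambda N\le1$ and $\chi(a)\le\mu\min\{1,a^2\}$, where $\mu=c_0\lambda^{5/6}/(N^{7/3}LT)$.
\end{itemize}
Then the SPIKE solution satisfies $\partial_xv\le2L$ and $|v|\le3L$ on $\T\times[0,T]$. For the entropy solution $u$ of \eqref{cl} with any $u_0\in L^\infty(\T)$,
\[
\sup_{t\le T}\|q(\cdot,t)-u(\cdot,t)\|_{L^1}\le\|q(\cdot,0)-u_0\|_{L^1}+C\mathcal E,
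\]
where
\[
\mathcal E=L^2T\min\big\{\lambda^{1/6},\,N^{4/3}\lambda^{1/3}(1+|\log\lambda|)\big\}.
\]
\end{theorem}

For small $\lambda$, case (B) contains the tapered weight
\begin{equation}\label{taper}
\chi(a)=\lambda\min\{1,a^2/\eta^2\},\qquad \eta=(LT/c_0)^{1/2}N^{7/6}\lambda^{1/12}\le1 .
\end{equation}
It agrees with the choice $\lambda_x=\lambda_a$ of \cite{SZZ} for every kernel with $|a_j|\ge\eta$.

\begin{corollary}\label{cor}
Fix $T$, initialize on $N$ equally spaced nodes, and assume (A) or (B).
\begin{itemize}
\item[(i)] If $\partial_xf'(u_0)$ is bounded above and $v(\cdot,0)$ interpolates $f'(u_0)$, the error is $O(N^{-1}+\lambda^{1/6})$. If $\partial_xf'(u_0)$ has bounded variation, it is $O(N^{-2}+\mathcal E)$, which is $O(N^{-2})$ for $\lambda\le N^{-11}$.
\item[(ii)] If $u_0\in L^\infty(\T)$ and the nodal values are the means of $f'(u_0)$ over centered intervals of length $1/N$, the error tends to zero as $N\to\infty$ with $\lambda\le N^{-11}$.
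\end{itemize}
\end{corollary}

\begin{proof}
In (i), \eqref{data} holds with $L$ independent of $N$, and the interpolation errors in $L^1$ are $O(N^{-1})$ and $O(N^{-2})$. In (ii), the initial error tends to zero and $L=O(N)$, so $\mathcal E=O(N^{-1/3}\log N)$.
\end{proof}

The proof of Theorem~\ref{main} has three parts. We first bound the slopes and the flux defect. We then turn these bounds into an error estimate. Finally we reach constant weights $\lambda_x>0$ by compactness.

\subsection{Regularization Analysis}

\begin{proposition}\label{bounds}
Assume \eqref{data}, and either $\chi=0$ or (B). Then the following hold on $\T\times[0,T]$:
\begin{itemize}
\item[(P1)] $\partial_xv\le2L$ and $|v|\le3L$;
\item[(P2)] $\partial_tq+\partial_xf(q)=\partial_x(w^0+w^1)$ with $w^0,w^1$ bounded and $\int_0^T\|w^1\|_{L^\infty}\d t\le C\ell L^2T$;
\item[(P3)] $w^0\ge-C\ell L|\partial_xv|$ and $\|w^0(\cdot,t)\|_{L^1}\le C\ell L^2$ almost everywhere;
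\item[(P4)] $\int_J\|w^0\|_{L^1}\d t\le C\big((\lambda NL^3|J|)^{1/2}+\lambda NL\big)$ for every interval $J\subset[0,T]$.
\end{itemize}
\end{proposition}

\begin{proof}
The function $\zeta$ is bounded, by Proposition~\ref{exist}. Let $T'\le T$ be maximal with $\int_0^{T'}\zeta\d t\le L$. We work on $[0,T']$.

\emph{Step 1: (P1), (P3) and (P4).} By Proposition~\ref{maxp}, every labelled slope obeys
\begin{equation}\label{slope}
\dot m_k\le-\gamma_k+\zeta .
\end{equation}
Hence $m_k\le2L$. By periodicity, $v(\cdot,t)$ has total variation at most $4L$ and oscillation at most $2L$. Since $\int q$ is conserved, $v(\cdot,t)$ takes a value in $[-L,L]$. This proves (P1), and (P3) follows from Proposition~\ref{maxp}.

Fix $\Theta>0$. The integral of $\dot m_k\mathbf 1_{|m_k|\le\Theta}$ over a time interval is an increment of the truncation of $m_k$ to $[-\Theta,\Theta]$, so it is at least $-2\Theta$. Together with \eqref{slope} and $\sum\delta_k|m_k|\le4L$, this gives
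\begin{equation}\label{budget}
\int_0^{T'}\sum_{|m_k|\le\Theta}\gamma_k\d t\le N(2\Theta+L),\qquad
\sum_{|m_k|>\Theta}W_km_k^2\le\frac{CL^3}{\Theta}.
\end{equation}
Therefore $\int_J\sum_ke_k\d t\le2\lambda N(2\Theta+L)+CL^3|J|/\Theta$. Optimizing in $\Theta$ proves (P4).

If $\chi=0$, then $\zeta=0$ and $w^1=0$, so $T'=T$ and the proof is complete. Here the equation in (P2) holds across restarts because $q$ is continuous.

\emph{Step 2: case (B).} Put $\Lambda=N(L^3T/\lambda)^{1/2}\ge NL$. Since $\gamma_k\le C(N/\lambda)W_km_k^2$, the choice $\Theta=\Lambda/N$ in \eqref{budget} gives $\int_0^{T'}\Gamma\d t\le C\Lambda$. The number $\kappa=c_0\ell^{5/2}/(NLT)$ satisfies
\[
\kappa\le c_0\ell,\qquad \kappa LT\le c_0\ell^2,\qquad \kappa\Lambda\le c_0\ell L .
\]
So Lemma~\ref{pert} applies if $c_0\le1$ is small. Let $A^*=\sup_{[0,T']}A$, which is finite. Integrating $|\dot m_k|\le\Gamma+|p_k^1|$ and using \eqref{pert1} gives
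\[
A^*\le2NL+C\Lambda+C\kappa\ell^{-2}(LT+\ell\Lambda+LTA^*)\le C\Lambda+Cc_0A^* .
\]
Thus $A^*\le C\Lambda$ for small $c_0$. By \eqref{pert2},
\[
\int_0^{T'}\zeta\d t\le C\kappa\ell^{-2}(LT+\ell\Lambda+\kappa\ell^{-1}LT\Lambda)\le Cc_0L .
\]
For small $c_0$ this is at most $L/2$, which forces $T'=T$. Finally \eqref{pert1} shows that $w^1$ is bounded and that $\int_0^T\|w^1\|_{L^\infty}\d t\le C\kappa LT\Lambda\le C\ell L^2T$.
\end{proof}

\subsection{Vanishing Regularization Limit}

We compare the primitives of the approximate and exact solutions, in the spirit of \cite{NT}. The averaging over curves in Step~3 below adapts a device used for Hamilton--Jacobi equations with unbounded source terms; see \cite{Card}.

We use two classical facts. The $L^1(\T)$ distance between two entropy solutions is nonincreasing in time \cite{Kr}. The second is the Lax--Oleinik formula \cite[Section 3.4]{Evans}. Let $U_0$ be Lipschitz, let $f^*$ be the Legendre transform of $f$, and put
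\begin{equation}\label{HL}
V(x,t)=\min_y\Big\{U_0(y)+tf^*\Big(\frac{x-y}t\Big)\Big\}.
\end{equation}
Then the smallest minimizer $y(x)$ is nondecreasing, and the entropy solution with data $U_0'$ is $\partial_xV=g((x-y(x))/t)$.

\begin{proposition}\label{error}
Let $v$ be continuous on $\T\times[0,T]$ and uniformly Lipschitz in $x$, and let each $v(\cdot,t)$ be a linear spline with at most $N$ knots. Assume \eqref{data} and (P1)--(P4), with $q=g(v)$. Then the entropy solution $\tilde u$ with data $q(\cdot,0)$ satisfies $\sup_{t\le T}\|q-\tilde u\|_{L^1}\le C\mathcal E$.
\end{proposition}

\begin{proof}
Let $w=w^0+w^1$. By (P2) there is a Lipschitz function $U$ on $\R\times[0,T]$ with $\partial_xU=q$ and $\partial_tU=w-f(q)$. Define $V$ by \eqref{HL} with $U_0=U(\cdot,0)$. Fix $t\in(0,T]$ and put $E=U(\cdot,t)-V(\cdot,t)$. Since $U_0$ is $C^1$, the minimizer satisfies
\begin{equation}\label{foot}
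x=y(x)+t\,v(y(x),0),\qquad \tilde u(x,t)=q(y(x),0),\qquad y(x+1)=y(x)+1 .
\end{equation}
The function $E$ is periodic. Its derivative $E'=q-\tilde u$ has supremum and total variation at most $CL$.

Call a $C^1$ curve $X(s)$ \emph{regular} if, for almost every $s$, the point $(X(s),s)$ is one where $U$ is differentiable with the stated derivatives, $\partial_xv$ exists, and the pointwise bounds on $w^0$ and $w^1$ hold. Fenchel's inequality gives, for regular curves,
\begin{equation}\label{action}
U(X(t),t)-U_0(X(0))\le\int_0^t\big(f^*(\dot X)+w(X,s)\big)\d s,
\end{equation}
with equality if $\dot X=v(X,s)$. We use three one-parameter families of curves. In each, the position at a fixed time has a Lipschitz inverse as a function of the parameter. By Fubini's theorem, almost every curve of each family is regular.

\emph{Step 1: lower bounds.} Let $X(s;x)$ solve $\partial_sX=v(X,s)$ with $X(t;x)=x$. Along a regular curve,
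\[
\mathcal J(x):=\partial_xX(0;x)=\exp\Big(-\int_0^t\partial_xv(X,s)\d s\Big).
\]
Since $\partial_xv\le2L$, it follows that $\int_0^t|\partial_xv(X,s)|\d s\le4LT+\log\mathcal J(x)$. Equality in \eqref{action}, the convexity of $f^*$, (P2) and (P3) now give
\[
E_-(x)\le C\ell L\big(4LT+\log\mathcal J(x)\big)+C\ell L^2T .
\]
We have $\int_0^1\mathcal J=1$. Hence $\int_0^1\log\mathcal J\le0$, and every interval of length $\ell$ contains the endpoint of a regular curve with $\mathcal J\le1/\ell$. As $|E'|\le CL$, we conclude that
\begin{equation}\label{low}
\|E_-\|_{L^1}\le C\ell L^2T,\qquad \|E_-\|_{L^\infty}\le C\ell L\,(LT+|\log\lambda|).
\end{equation}

\emph{Step 2: the bound that is uniform in $N$.} Apply \eqref{action} to the lines $Y(s;x)=(1-s/t)y(x)+(s/t)x$. This gives $E(x)\le\int_0^tw(Y,s)\d s$. For $x<x'$, \eqref{foot} and \eqref{data} imply $x'-x\le(1+LT)(y(x')-y(x))$, and so
\[
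Y(s;x')-Y(s;x)\ge\frac{x'-x}{1+LT}.
\]
Also $Y(s;x+1)=Y(s;x)+1$. Integration in $x$ therefore yields
\[
\|E_+\|_{L^1}\le(1+LT)\int_0^t\|w\|_{L^1}\d s\le C\ell L^3T^2 .
\]
Comparing $E'$ with a difference quotient of step $d>0$, and using \eqref{low}, we get
\[
\|E'\|_{L^1}\le\frac2d\|E\|_{L^1}+d\operatorname{TV}(E')\le C\Big(\frac{\ell L^3T^2}d+dL\Big).
\]
The choice $d=\ell^{1/2}LT$ proves $\|q-\tilde u\|_{L^1}\le CL^2T\lambda^{1/6}$.

\emph{Step 3: a uniform upper bound on $E$.} The second bound in $\mathcal E$ is trivial if $\lambda N>1$, so let $\lambda N\le1$. Put
\[
\varepsilon=L(\lambda N)^{1/3},\qquad \tau=\varepsilon/L^2\le1,\qquad h(s)=\sqrt{\varepsilon(\tau+t-s)} .
\]
Fix $x$, and average \eqref{action} over the curves $Y(s;x)+\sigma h(s)$ with $|\sigma|\le1/2$. The terms linear in $\sigma$ cancel. Since $q$ has oscillation at most $CL$, $U_0''\le CL$ and $(f^*)''\le C$, we find
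\[
E(x)\le CLh(t)+CLh(0)^2+\int_0^t\big(\|w^0\|_{L^1}+\|w^1\|_{L^\infty}\big)\d s
+\int_0^t\Big(C\dot h^2+\frac{\|w^0\|_{L^1}}{h}\Big)\d s .
\]
The first three terms add up to at most $C\varepsilon LT$. Split the last integral into the intervals $J_i$, $i\ge0$, on which $2^i\tau\le\tau+t-s<2^{i+1}\tau$. There are at most $C(LT+|\log\lambda|)$ of them, and $\int_{J_i}\dot h^2\le\varepsilon$. Since $\lambda NL^3=\varepsilon^3$ and $\lambda NL\le(\varepsilon^3\tau)^{1/2}$, (P4) gives
\[
\int_{J_i}\frac{\|w^0\|_{L^1}}h\d s\le\frac{C(\varepsilon^32^i\tau)^{1/2}}{(\varepsilon2^i\tau)^{1/2}}=C\varepsilon .
\]
Together with \eqref{low}, this proves
\begin{equation}\label{sup}
\|E\|_{L^\infty}\le CL(\lambda N)^{1/3}(LT+|\log\lambda|).
\end{equation}

\emph{Step 4: counting sign changes.} The circle splits into at most $N$ arcs on each of which $y(x)$ stays in one initial cell. By \eqref{foot}, $f'(\tilde u(\cdot,t))$ is affine on each arc. Thus $v-f'(\tilde u)$ has at most $2N$ affine pieces, and $\T$ splits into at most $4N$ arcs on which $E'$ has one sign. Hence $\|E'\|_{L^1}\le8N\|E\|_{L^\infty}$, and \eqref{sup} gives the second bound.
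\end{proof}

Propositions~\ref{bounds} and~\ref{error}, with the $L^1$ contraction, prove Theorem~\ref{main} for $\chi=0$ and in case (B).

\subsection{Constant Position Weights}\label{sec:const}

It remains to treat (A) with $\lambda_x>0$. Here $\nu_j=\lambda_x/a_j^2$ is unbounded, so Lemma~\ref{pert} does not apply. We show that kernels of vanishing amplitude have no effect in the limit $\lambda_x\to0$.

\begin{proof}[Proof of Theorem~\ref{main} in case (A)]
Fix $f,\lambda,N,L,T$. If no $\lambda_*$ exists, there is a sequence of solutions with $\lambda_x\to0$, each of which violates either $\partial_xv\le2L$ or the estimate of Proposition~\ref{error} with its constant doubled. (The bound $|v|\le3L$ follows from the slope bound.) We show that a subsequence converges uniformly to a function satisfying the hypotheses of that proposition, and that its labelled slopes converge uniformly to nonincreasing functions. In view of the $L^1$ contraction, this is a contradiction.

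\emph{Step 1: compactness.} A restart multiplies $\sum a_j^2$ by at most $N$. Hence the bounds on $a$, $v$, $\partial_xv$, $\|\partial_tv\|_{L^2}$ and $p$ in the proof of Proposition~\ref{exist} are uniform along the sequence. Multiply \eqref{knot} by $\operatorname{sgn}w_j=\operatorname{sgn}(a_j\dot x_j)$ and sum over $j$. After summation by parts, the bracket contributes a nonnegative amount to the left side. So $\sum_j|a_j\dot x_j|$ is uniformly bounded too.

Pass to a subsequence along which the number of restarts and the labels surviving each restart are fixed, the restart times converge, and $v$ converges uniformly. We may also assume that the labelled slopes, extended by constants, converge uniformly to Lipschitz functions. From now on $v$, $q$, $m_j$ and $a_j=m_{j-1}-m_j$ denote the limits. Each $v(\cdot,t)$ has at most $N$ knots, and \eqref{data} holds.

\emph{Step 2: the limit equations.} Fix an open interval $J$ between consecutive limiting restart times. For a set $\mathcal S$ of knot indices, let
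\[
O_{\mathcal S}=\{t\in J:a_i(t)\ne0\text{ for }i\in\mathcal S\},\qquad
Z_{\mathcal S}=\{t\in O_{\mathcal S}:a_i(t)=0\text{ for }i\notin\mathcal S\}.
\]
The sets $Z_{\mathcal S}$ partition $J$, and $Z_{\mathcal S}$ is empty if $|\mathcal S|=1$. Let $|\mathcal S|\ge2$. On compact subsets of the open set $O_{\mathcal S}$, the knots with $i\in\mathcal S$ have uniformly bounded speed. So $w_i=\lambda_x\dot x_i/a_i\to0$ there, and after a diagonal extraction these knots converge locally uniformly. Their limits divide $\T$ into \emph{blocks}, some of which may have length zero.

For consecutive $i,k\in\mathcal S$, take $z=(z_0+z_1x)\mathbf 1_{(x_i,x_k)}$ in \eqref{gal}. These test functions converge strongly in $L^2$, while the residuals and $\dot a$ converge weakly. Hence, for almost every $t\in O_{\mathcal S}$ and all $z_0,z_1\in\R$,
\begin{equation}\label{block}
\int_{x_i}^{x_k}\big(\partial_tq+\partial_xf(q)\big)(z_0+z_1x)\d x+\lambda z_1(\dot a_k-\dot a_i)=0 .
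\end{equation}

\emph{Step 3: identification.} For $t\in Z_{\mathcal S}$, the function $v(\cdot,t)$ is affine on the block $(x_i,x_k)$, with slope $m_i=\dots=m_{k-1}$. Almost every $t\in Z_{\mathcal S}$ is a nonisolated point of $Z_{\mathcal S}$ at which the slopes and the map $t\mapsto v(\cdot,t)\in L^2$ are differentiable. At such a time, take difference quotients along $Z_{\mathcal S}$. They show that $\dot m_i=\dots=\dot m_{k-1}$, and that $\partial_tv$ is affine on the block with this slope.

Thus \eqref{block} yields \eqref{cell} and \eqref{defect} with the blocks as cells and all $w_j=0$. In other words, $p=p^0$ and $\partial_tq+\partial_xf(q)=\partial_xw^0$ for the blocks. On $Z_\emptyset$, the function $v$ is the constant determined by $\int q$, and all slopes vanish. So $\partial_tv=0$ and $\dot m=0$ almost everywhere on that set, and we put $w^0=0$ there. Summing \eqref{cell} shows that $w^0$ has mean zero. It is therefore the mean-zero primitive of the residual, and so it is measurable and bounded.

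Each block carries at least one label, and every label $k$ in block $j$ satisfies $\dot m_k=p^0_j\le-\gamma_j\le0$. Hence Step~1 of the proof of Proposition~\ref{bounds} applies with $\zeta=0$, and (P1)--(P4) hold with $w^1=0$.
\end{proof}

\section{The Zigzag Example}\label{sec:zigzag}

We return to the example of \cite{SZZ}. Let $f(u)=u^2/2$, and let $u_0$ be the spline with two knots and values $u_0(\mp1/4)=\pm1$. The amplitudes of $q$ are $\pm a(t)$, with $a(0)=8$. The entropy solution keeps the height $1$ until a shock forms at $t=1/4$. Afterwards,
\[
u(x,t)=\frac{2x-1}{2t+1/2},\qquad 0<x<1 .
\]

\begin{proposition}\label{zig}
Let $T\ge1$ and $\chi\equiv\lambda$, that is, $\lambda_x=\lambda_a$. For all sufficiently small $\lambda$ there is no restart on $[0,T]$, and
\[
\tfrac1{10}\lambda^{1/3}\le\sup_{t\le T}\|q-u\|_{L^1}\le CT\lambda^{1/3}|\log\lambda| .
\]
\end{proposition}

\begin{proof}
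First use the weight \eqref{taper}, with $N=2$ and $L=4$. Theorem~\ref{main} gives the upper bound and $|q|\le12$. Since $q$ has mean zero,
\[
\|q\|_{L^1}\le\|\partial_xq\|_{L^\infty}\le|a| ,
\]
whereas $\|u\|_{L^1}\ge1/(4T+1)$. For small $\lambda$, then, $q$ never becomes constant, so there is no restart, and $|a|>\eta$ throughout. The taper is never active, and $q$ is the solution for $\chi\equiv\lambda$.

Let $d$ be the error at $t=1/4$. At that time $\|u\|_{L^2}=\|u_0\|_{L^2}$, so \eqref{cons} gives
\[
\lambda a^2=64\lambda+\tfrac12\int_\T(u^2-q^2)\d x\le64\lambda+7d .
\]
For $0<x<\frac14\min\{1,1/|a|\}$ we have $u(-x)-u(x)\ge1$ and $|q(-x)-q(x)|\le1/2$. Hence $d\ge\frac18\min\{1,1/|a|\}$. As $d\to0$, this means $|a|\ge1/(8d)$ for small $\lambda$. Then $\lambda/(64d^2)\le64\lambda+7d$, and for small $d$ we obtain $\lambda\le896d^3$.
\end{proof}

So the exponent $1/3$ in Theorem~\ref{main} cannot be raised. Neither can the exponent $2$ in Corollary~\ref{cor}: a function whose second derivative is bounded away from zero on an interval is at $L^1$ distance at least of order $N^{-2}$ from every linear spline with $N$ knots.

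The same example shows that some restriction on the initial slopes is necessary.

\begin{proposition}
For Burgers' equation with $N=2$ and $\lambda_x=\lambda_a=\lambda\to0$, there are SPIKE solutions with uniformly bounded initial data and initial slopes $O(\lambda^{-1/2})$ that converge in $C([0,1];L^1)$ to a weak solution with an expansion shock.
\end{proposition}

\begin{proof}
Let $q$ be as in Proposition~\ref{zig} with $T=1$. The substitution $(x,t)\mapsto(-x,1-t)$ changes only the sign of the residual, and it preserves both penalties. As $\varphi$ is even and there is no restart, $q(-x,1-t)$ is also a SPIKE solution. Its slopes are $O(\lambda^{-1/2})$ by \eqref{cons}. It converges to $u(-x,1-t)$, which has a stationary upward jump for $0\le t\le3/4$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For convex scalar laws, the amplitude penalty of SPIKE selects the entropy solution. It couples neighboring slopes through a matrix with nonnegative inverse, which preserves Oleinik's bound. It also makes the flux defect small, even though the residual is large at a shock. These two properties give a convergence rate that is uniform in the number of kernels, and a second rate that is optimal in the regularization up to a logarithm.

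Several questions remain open. The threshold $\lambda_*$ for constant position weights is not explicit, and we do not know whether $\lambda_x=\lambda_a$ is admissible without a taper for general $N$. The powers of $N$ in condition (B) and in $\mathcal E$ are not claimed to be sharp. Crossing knots, time discretization, nonconvex fluxes and systems are not covered.

\end{document}
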